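\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\noi}{\noindent}
\newcommand{\step}[1]{\medskip\noi{\it #1}}

\title{The optimal size of max--linear sketches:\\
exact point queries at every confidence level over large domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\{1,\ldots,N\}\to[0,\infty)$ be a real--valued signal, known only through an
ideal precision {\it max--linear sketch}
$$
 E_j(f)=\max_{1\le i\le N}f(i)Z_j(i),\qquad 1\le j\le K.
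$$
Stoev and Taqqu showed that, with independent $\alpha$--Fr\'echet coefficients, a given value
$f(i)>\epsilon\|f\|_{\ell_\alpha}$ is recovered exactly with probability $1-\delta$ once
$K\ge\epsilon^{-\alpha}\ln(1/\delta)$. We determine how far this can be improved. If
$N\ge\epsilon^{-\alpha}/\delta$, the least size over all random coefficient matrices and all
decoders is
$$
 \Big(\frac{6}{\pi^2}+o(1)\Big)\,\epsilon^{-\alpha}\ln(1/\delta),
$$
as $\epsilon^\alpha$ and $\delta$ tend to zero {\it at arbitrary relative rates}. A stratified
Fr\'echet sketch attains this size.

The main difficulty is the lower bound for $\ln(1/\delta)\ge\epsilon^{-\alpha}$, where the usual
argument through Harris's inequality breaks down. We replace it by a covering inequality for a
fixed number of independent random vectors, which is uniform in their law and dimension. This
inequality also shows that Bloom's size $k\ln(1/\delta)/(\ln2)^2$ is asymptotically optimal among
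all filters that store the bitwise OR of the keys' patterns, as $k\to\infty$ and $\delta\to0$ at
arbitrary rates, in universes of at least $k/\delta$ keys.
\end{abstract}

\section{Introduction and motivation}

A sketch of a non--negative signal is most useful for dominance queries when it commutes with
pointwise maxima. We first describe this setting and our results, and then compare them with
earlier work.

A {\it max--linear sketch} of size $K$ is given by a random matrix of non--negative numbers
$Z_j(i)$, with an arbitrary joint law. It maps $f:\{1,\ldots,N\}\to[0,\infty)$ to
\begin{equation}\label{e:sketch}
 E_j(f):=\max_{1\le i\le N}f(i)Z_j(i),\qquad j=1,\ldots,K.
\end{equation}
Thus $E_j(f\vee g)=E_j(f)\vee E_j(g)$, where $\vee$ denotes the maximum. All numbers have ideal
precision. A decoder sees the matrix, the sketch and an index $i_0$, and returns $\widehat f(i_0)$.
It may be randomized. We say that the sketch {\it answers $(\epsilon,\delta)$ point queries} if,
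for some decoder and for all $f$ and $i_0$,
\begin{equation}\label{e:query}
 f(i_0)>\epsilon\|f\|_{\ell_\alpha}\quad\Longrightarrow\quad
 \P\{\widehat f(i_0)=f(i_0)\}\ge1-\delta .
\end{equation}

The max--stable sketch of Stoev and Taqqu (2010) has independent coefficients with
$\P\{Z_j(i)\le z\}=\exp\{-z^{-\alpha}\}$. It satisfies \eqref{e:query} when
$K\ge\epsilon^{-\alpha}\ln(1/\delta)$. We show that this size can be divided by $\pi^2/6$, and
asymptotically by no more, provided that $N\ge\epsilon^{-\alpha}/\delta$. The upper bound
(Section~\ref{s:upper}) is short. The lower bound (Section~\ref{s:lower}) is our main result.
It assumes no relation between $\epsilon$ and $\delta$.

\medskip
{\it The lower bound is a question about covering.} A value $f(i_0)$ cannot be recovered if, in
every row, some other index beats it. With $k\approx\epsilon^{-\alpha}$ competitors, one is led to
bound from below
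\begin{equation}\label{e:cover}
 \P\{x_0\le x_1\vee\cdots\vee x_k\},
\end{equation}
where $x_0,\ldots,x_k$ are independent and identically distributed (iid) vectors with $K$
arbitrarily dependent coordinates. If $k$ is replaced by a Poisson number of vectors, the events
that the different coordinates are covered become positively correlated, by Harris's inequality.
Correlation arguments of this type underlie the sharp lower bounds for group testing of Aldridge
(2019) and Coja--Oghlan, Gebhard, Hahn--Klimroth and Loick (2021).

Returning from a Poisson number to a fixed number, without changing $k$ by a constant factor, costs
an additive error $e^{-o(k)}$. The probability to be bounded is $e^{-\Theta(K/k)}$, so the method
stops at $K\approx k^2$, that is, at $\ln(1/\delta)\approx\epsilon^{-\alpha}$. This is also where
algebraic designs begin. For instance, no line of a projective plane of order $k$ is covered by $k$
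other lines. One could therefore expect good codes to beat random matrices when $\delta$ is very
small. In Section~\ref{s:cover} we prove that, to first order, they do not: for vectors with a
bounded number of levels, the worst--case exponent of the Poisson model is valid for a fixed large
$k$ and {\it every} $K$.

\medskip
For binary vectors, \eqref{e:cover} is essentially the false positive rate of a filter of the type
introduced by Bloom (1970). His filter has about $k\ln(1/\delta)/(\ln2)^2$ bits. The counting bound
of Carter, Floyd, Gill, Markowsky and Wegman (1978) is smaller by the factor $\ln 2$. As far as we
know, it was the best lower bound for OR filters valid for all $\delta$. Corollary~\ref{c:bloom}
closes this gap as $k\to\infty$. Some condition on $k$ is needed, since with very few keys an OR
filter can approach the counting bound; see Burns (2019).

Max--linear sketches with $0/1$ coefficients are the compact approximators of Boldi and Vigna
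(2003), whose size carries Bloom's constant $1/(\ln2)^2\approx2.08$. The Fr\'echet sketch has
constant $1$, and the optimum is $6/\pi^2\approx0.61$. After taking logarithms, \eqref{e:sketch}
becomes the tropical group testing model of Wang, Gabrys and Vardy (2022), who study zero--error
recovery of sparse signals. Paligadu, Johnson and Aldridge (2023) treat small--error recovery with
$0/1$ coefficients.

\medskip
Several of our tools are borrowed. The stratification is Latin hypercube sampling (McKay, Beckman
and Conover, 1979), which Ertl (2017) used in his SuperMinHash to estimate the similarity of sets.
The process that reveals a random set point by point is a localization scheme in the sense of Eldan
(2013) and Chen and Eldan (2022). Driving two martingales by common noise to obtain a coupling
appears, for example, in Eldan, Mikulincer and Zhai (2020). Inequality \eqref{e:pin} below is a
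weighted form of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). The new
ingredient is Proposition~\ref{p:overlap}, on the overlap of two different sparse random sets.

\section{Answering point queries with stratified sketches}\label{s:upper}

For each index $i$, let $\pi_i$ be a uniform random permutation of $\{1,\ldots,K\}$, and let the
$V_j(i)$ be uniform on $(0,1)$. All these are independent. The {\it stratified sketch} is
\eqref{e:sketch} with
$$
 U_j(i):=\frac{\pi_i(j)-1+V_j(i)}{K},\qquad Z_j(i):=\big(\ln(1/U_j(i))\big)^{-1/\alpha}.
$$
Every row consists of independent standard $\alpha$--Fr\'echet variables, and every column has one
entry in each of $K$ equally likely ranges. We keep the decoder of Stoev and Taqqu (2010),
$$
 \widehat f(i_0):=\min_{1\le j\le K}E_j(f)/Z_j(i_0),
$$
and their criterion, which accepts $\widehat f(i_0)$ when this minimum is attained at least twice.

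\begin{theorem}\label{t:upper}
Let $\alpha>0$, $\epsilon^\alpha\le1/2$ and $f(i_0)>\epsilon\|f\|_{\ell_\alpha}$. Put
$\kappa:=\epsilon^\alpha K$. For the stratified sketch:

{\bf (i)} $\P\{\widehat f(i_0)\ne f(i_0)\}\le\exp\{1/2-\pi^2\kappa/6\}$. Hence \eqref{e:query}
holds whenever
$$
 K\ge\frac6{\pi^2}\,\epsilon^{-\alpha}\big(\ln(1/\delta)+1/2\big).
$$

{\bf (ii)} Almost surely, the criterion accepts only a correct value. It fails to accept with
probability at most $(1+40\kappa^2)\exp\{3/2-\pi^2\kappa/6\}$.
\end{theorem}

\noi All proofs are in the Appendix.

\medskip
\noi{\bf Remark:} Stratification does not harm the estimation of norms. The $E_j(f)$ are still
$\alpha$--Fr\'echet with scale $\|f\|_{\ell_\alpha}$, and they are negatively associated. The
Chernoff bounds for their sample median, and hence for dominance norms, are therefore unchanged.

\section{Covering a random vector by its independent copies}\label{s:cover}

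Let $\psi(s):=-\ln(1-e^{-s})$. For an integer $L\ge1$, set
$$
 c_L:=\sup_{0=s_0<s_1<\cdots<s_L}\ \sum_{\ell=1}^L(s_\ell-s_{\ell-1})\psi(s_\ell).
$$
We have $c_1=(\ln2)^2$. Since $\psi$ is decreasing, $c_L\le\int_0^\infty\psi(s)\,ds=\pi^2/6$.

\begin{theorem}\label{t:cover}
For every $L\ge1$ and $\gamma>0$ there is a $k_0$ with the following property. Let $k\ge k_0$, let
$K\ge1$ be arbitrary, and let $x_0,\ldots,x_k$ be iid with any law on $\{0,\ldots,L\}^K$. Then
$$
 \E\big[-\ln\P\{x_0\le x_1\vee\cdots\vee x_k\mid x_0\}\big]\le(c_L+\gamma)K/k .
$$
In particular, the probability \eqref{e:cover} is at least $\exp\{-(c_L+\gamma)K/k\}$.
\end{theorem}

An {\it OR filter} assigns to each of $N$ keys a pattern in $\{0,1\}^K$, with an arbitrary joint
law. It stores the bitwise OR of the patterns of a set of keys, and reports a key as present when
all the bits of its pattern are set.

\begin{corollary}\label{c:bloom}
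Suppose that, for each set of at most $k$ keys, an OR filter reports each absent key with
probability at most $\delta$. Then
$$
 K\ge(1-o(1))\,\frac{k}{(\ln2)^2}\,\ln\frac1{\delta+k/N},
$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $\delta$, $N$ and the filter.
\end{corollary}

\noi Indeed, draw $k+1$ independent uniform keys. The first repeats one of the others with
probability at most $k/N$, so its pattern is covered with probability at most $\delta+k/N$. Now
apply Theorem~\ref{t:cover} with $L=1$, conditionally on the patterns.

\medskip
To prove Theorem~\ref{t:cover}, we cover $x_0$ by one vector at a time. Each new vector keeps its
law, but it is coupled with the part of $x_0$ that is still uncovered, and we pay the mutual
information $I(\cdot\,;\cdot)$ of the coupling. If a random set can be made to overlap heavily with
a copy of itself for little information, we use this to make cheap progress. What remains has the
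following property.

\begin{definition}
Let $\cV$ be a non--empty finite set, and put $u:=|\cV|/k^2$. A random set $R\subset\cV$ is
{\it $A$--tame} if every coupling $(R,R')$ of two copies of $R$ satisfies
\begin{equation}\label{e:tame}
 \E|R\cap R'|\le A\big(I(R;R')+u\big).
\end{equation}
\end{definition}

The next result says that enlarging the overlap of two tame sets costs no more than it would if
this overlap were a Poisson process.

\begin{proposition}\label{p:overlap}
Let $A,B,\Theta\ge1$ and $\gamma>0$, and let $k\ge k_0(A,B,\Theta,\gamma)$. Let $R$ and $X$ be
$A$--tame random subsets of $\cV$, with $r_v:=\P\{v\in R\}\le B/k$ and $q_v:=\P\{v\in X\}\le B/k$
for all $v$. For any $\theta_v\in[0,\Theta]$, there is a coupling of $R$ and $X$ such that
\begin{equation}\label{e:overlap}
 \sum_v\ln(1+\theta_v)\,\P\{v\in R\cap X\}-I(R;X)\ \ge\ \sum_v\theta_vr_vq_v-\gamma u .
\end{equation}
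\end{proposition}

\noi{\bf Remarks:}
\begin{enumerate}
\item Tameness cannot be dropped. Let $R$ be a random row and $X$ a random column of a $k\times k$
grid, and let $\theta_v=\theta>0$. The overlap is always one point. The left--hand side of
\eqref{e:overlap} is then at most $\ln(1+\theta)$, while $\sum_v\theta_vr_vq_v=\theta$.

\item The bound on the number of levels in Theorem~\ref{t:cover} cannot be dropped either. For
fixed $k$, there are $K=O(\ln\ln N)$ linear orders of $N$ points such that each point lies above any
$k$ others in one of the orders (Spencer, 1971). For the vectors of ranks of uniform random points,
\eqref{e:cover} is at most $k/N$, which is doubly exponentially small in $K$.

\item Theorem~\ref{t:cover} averages over $x_1,\ldots,x_k$. It does not determine the capacity of the
almost disjunctive codes of D'yachkov, Vorobyev, Polyanskii and Shchukin (2015), where a small
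fraction of the $k$--tuples may be discarded.
\end{enumerate}

\section{Bounding the size of all max--linear sketches}\label{s:lower}

The coefficients of a max--linear sketch may take any number of values, so Remark 2 above is an
obstacle. We overcome it by using homogeneity. We add to the signal a random background of many
small values, which leaves essentially a bounded number of relevant levels in each row.

\begin{theorem}\label{t:lower}
For every $\gamma\in(0,1/2)$ there is a $p_0>0$ with the following property. Let $\alpha>0$ and
$\epsilon^\alpha\le p_0$, and let $\delta\in(0,1)$ and $N$ be arbitrary. Every max--linear sketch
that answers $(\epsilon,\delta)$ point queries has
$$
 K\ge\Big(\frac6{\pi^2}-\gamma\Big)\,\epsilon^{-\alpha}\,
 \ln\frac1{2\delta+\epsilon^{-\alpha}/N}.
$$
\end{theorem}

\noi Together with Theorem~\ref{t:upper}, this gives:

\begin{corollary}
Let $\epsilon^\alpha\to0$ and $\delta\to0$ in any manner, with $N\ge\epsilon^{-\alpha}/\delta$. The
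least size of a max--linear sketch that answers $(\epsilon,\delta)$ point queries is
$(6/\pi^2+o(1))\,\epsilon^{-\alpha}\ln(1/\delta)$.
\end{corollary}

\noi{\bf Remarks:}
\begin{enumerate}
\item Some condition on $N$ is necessary, since $N$ rows determine the signal. We do not determine
the optimum when $N$ is much smaller than $\epsilon^{-\alpha}/\delta$.

\item By Theorem~\ref{t:upper} (ii), the same asymptotic size suffices for the answer to be
certified by the criterion.
\end{enumerate}

\section*{Appendix}

\subsection*{Background on negative association and covering costs}

We use the following facts on negatively associated (NA) variables, from Joag--Dev and Proschan
(1983).

\medskip
\noi$\bullet$ The entries of a uniform random permutation are NA. Independent variables are NA, and
a union of independent NA families is NA.

\noi$\bullet$ Non--decreasing functions of disjoint subfamilies of an NA family are NA.

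\noi$\bullet$ If the $M_j$ are NA and the functions $\phi_j\ge0$ are all non--decreasing, or all
non--increasing, then $\E\prod_j\phi_j(M_j)\le\prod_j\E\phi_j(M_j)$.

\medskip
Entropy $H$, mutual information $I$ and relative entropy $D$ are in natural units. The binary
entropy satisfies $h(y)\le y(1+\ln(1/y))\le2\sqrt y$.

For random sets, write $R\preceq X$ if they can be coupled so that $R\subset X$. This relation is
transitive. {\it If $R\preceq X$ and $X$ is $A$--tame, then so is $R$.} To see this, extend a
coupling $(R,R')$ to a Markov chain $X-R-R'-X'$ with $R\subset X$ and $R'\subset X'$. Then
$|R\cap R'|\le|X\cap X'|$ and $I(X;X')\le I(R;R')$.

Fix iid random subsets $X_1,X_2,\ldots$ of a finite set $\cV$. The {\it covering cost} of a fixed
set $T\subset\cV$ is
$$
 F_n(T):=-\ln\P\{T\subset X_1\cup\cdots\cup X_n\}.
$$
For a random set $R$, $\E F_n(R)$ is the mean of this function under the law of $R$. The cost
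increases with $T$ and decreases with $n$. By independence,
$F_{n+n'}(T\cup T')\le F_n(T)+F_{n'}(T')$.

\begin{lemma}\label{l:cost}
{\bf (i)} If $R$ and $X$ are jointly distributed and $X\preceq X_1$, then
$$
 \E F_{n+1}(R)\le I(R;X)+\E F_n(R\setminus X).
$$

{\bf (ii)} If $R\preceq X_1$ and $r_v=\P\{v\in R\}$, then
$$
 \E F_n(R)\le\frac2n\sum_v\min\{nr_v,\ e^{-nr_v}\}^{1/2}.
$$
\end{lemma}

\begin{proof}
(i) Form a Markov chain $R-X-X^*$, where $X^*\supset X$ has the law $\mu$ of $X_1$. We have
$e^{-F_{n+1}(T)}=\E e^{-F_n(T\setminus X_1)}$. By Jensen's inequality, for any law $Q$,
$$
 F_{n+1}(T)\le D(Q\|\mu)+\int F_n(T\setminus T')\,Q(dT').
$$
Let $Q$ be the law of $X^*$ given $R=T$. Average over $T$, and use $I(R;X^*)\le I(R;X)$.

(ii) This is an entropy form of the counting bound of Carter {\it et al.}\ (1978). Let $Y$ be the
union of $n$ independent copies $R_1,\ldots,R_n$ of $R$. Given $R_1=T$, the law of $Y$ is carried
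by the event $\{Y\supset T\}$, whose unconditional probability is at most $e^{-F_n(T)}$. Hence
$I(R_1;Y)\ge\E F_n(R)$. By independence,
$nI(R_1;Y)\le H(Y)\le\sum_vh((1-r_v)^n)$. Finally, $h(y)\le2\min\{y,1-y\}^{1/2}$.
\end{proof}

\subsection*{Proofs for Section \ref{s:upper}}

\noi{\sc Proof of Theorem \ref{t:upper}:}
Put $m:=\epsilon^{-\alpha}-1\ge1$ and $M_j:=\max_{i\ne i_0}f(i)Z_j(i)$. Say that row $j$ is won if
$M_j\le f(i_0)Z_j(i_0)$, and let $W$ be the number of rows won. The estimate is correct if $W\ge1$,
and the criterion accepts if $W\ge2$.

The $M_j$ are NA and independent of column $i_0$. Given that column, max--stability shows that row
$j$ is won with probability at least $U_j(i_0)^m$. The column has one independent uniform point in
each interval $((r-1)/K,r/K)$. Let $u_r:=(r-1/2)/K$. Since $y^m$ is convex, we get
\begin{equation}\label{e:pgf}
 \E z^W\le\prod_{r=1}^K\big(1-(1-z)u_r^m\big),\qquad 0\le z\le1.
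\end{equation}

The function $\phi(y):=-\ln(1-y^m)=\sum_{n\ge1}y^{nm}/n$ is increasing and convex. The trapezoid
rule on $[u_1,u_K]$ and monotonicity on $[0,u_1]$ give
$$
 K\int_0^{u_K}\phi\le\sum_{r=1}^K\phi(u_r)-\phi(u_K)/2.
$$
By concavity of $1-y^m$, we have $\phi(1-s/(2K))\le\phi(u_K)-\ln s$ for $0<s\le1$. Thus
$K\int_{u_K}^1\phi\le(\phi(u_K)+1)/2$. Adding the two bounds,
$$
 \frac12+\sum_r\phi(u_r)\ge K\int_0^1\phi=\sum_{n\ge1}\frac K{n(nm+1)}
 \ge\frac{K}{m+1}\sum_{n\ge1}\frac1{n^2}=\frac{\pi^2\kappa}6 .
$$
Part (i) now follows from \eqref{e:pgf} with $z=0$.

For (ii), the coefficients have a joint density. Two of the ratios $E_j(f)/Z_j(i_0)$ therefore
coincide at a value above $f(i_0)$ with probability zero. Next,
$u_r^{-m}-1\ge e^{m(1-u_r)}-1\ge m^2(1-u_r)^2/2$, so that
$$
 \sum_r\frac{u_r^m}{1-u_r^m}\le\frac{2K^2}{m^2}\sum_{r\ge1}\frac1{(r-1/2)^2}
 =\frac{\pi^2K^2}{m^2}\le40\kappa^2 .
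$$
By \eqref{e:pgf}, $\P\{W\le1\}\le z^{-1}\E z^W\le z^{-1}\exp\{40\kappa^2z-\sum_r\phi(u_r)\}$. Take
$z=1/(1+40\kappa^2)$. $\Box$

\subsection*{Proofs for Section \ref{s:cover}}

\noi{\sc Proof of Theorem \ref{t:cover}:}
We use Proposition~\ref{p:overlap}, which is proved next. Let
$\cV:=\{1,\ldots,K\}\times\{1,\ldots,L\}$, so that $u=LK/k^2$. Represent a vector $y$ by the set
$X(y):=\{(j,\ell)\in\cV:\ \ell\le y_j\}$, and define $F_n$ with $X_i:=X(x_i)$. Write $x$ for
$x_0$. Fix $\gamma\in(0,1)$ and put $n_0:=\lceil\gamma k\rceil$. We show that, for $k$ large in
terms of $L$ and $\gamma$,
\begin{equation}\label{e:goal}
 \E F_{k+3n_0}(X(x))\le(c_L+4\gamma)K/k .
\end{equation}
Since $\gamma$ is arbitrary and $F_n$ decreases with $n$, this implies the theorem. In the rest of
this proof, $x_j$ denotes the $j$--th coordinate of $x$.

\step{Step 1: frequent levels.}
Choose $B\ge1$ with $2Le^{-\gamma B/2}\le\gamma^2$. Let $\cV_0$ be the set of pairs $(j,\ell)$ with
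$\P\{x_j\ge\ell\}>B/k$. By Lemma~\ref{l:cost} (ii),
$$
 \E F_{n_0}(X(x)\cap\cV_0)\le\frac{2LK}{\gamma k}e^{-\gamma B/2}\le\gamma K/k .
$$
Obtain $y$ from $x$ by setting to zero each coordinate with $(j,x_j)\in\cV_0$. Then
$X(x)\subset(X(x)\cap\cV_0)\cup X(y)$, and $\P\{y_j>0\}\le B/k$ for all $j$.

\step{Step 2: reduction to a tame set.}
Let $A:=2LB/\gamma$. If $X(y)$ is not $A$--tame, there is a coupling $(y,y')$ of two copies of $y$,
with mutual information $I$, such that $\E\sum_j\min\{y_j,y_j'\}>A(I+u)$. Exchanging the copies if
necessary, we have
$$
 \E\,\#\{j:\ 0<y_j\le y'_j\}>A(I+u)/(2L).
$$
Obtain $y''$ from $y$ by setting these coordinates to zero. Then
$X(y)\setminus X(y')\subset X(y'')$, so Lemma~\ref{l:cost} (i) gives
$\E F_{n+1}(X(y))\le I+\E F_n(X(y''))$ for all $n$. Replace $y$ by $y''$ and repeat.

The expected number of non--zero coordinates starts at no more than $BK/k$, and each round lowers it
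by more than $B(I+u)/\gamma$. Hence there are at most $\gamma K/(ku)\le n_0$ rounds, and their
informations add up to at most $\gamma K/k$. We end with a vector $y$ such that $X:=X(y)$ is
$A$--tame, $X\preceq X_1$, and $q_v:=\P\{v\in X\}\le B/k$ for all $v$.

\step{Step 3: covering a tame set.}
Let $\beta_0:=L/\gamma^2$ and $\Theta:=e^{\beta_0}$. Define
$$
 \beta_v(n):=-\ln\big(1-(1-\Theta^{-1})(1-q_v)^n\big),\qquad
 \theta_v(n):=e^{\beta_v(n)}-1\in[0,\Theta].
$$
Then $\beta_v(0)=\beta_0$, $\beta_v(k)\le\psi(kq_v)$, and
\begin{equation}\label{e:beta}
 \beta_v(n+1)=\beta_v(n)-\ln(1+q_v\theta_v(n))\ge\beta_v(n)-q_v\theta_v(n).
\end{equation}
We claim that, for all $n\ge0$ and all $R\preceq X$, with marginals $r_v$,
\begin{equation}\label{e:induct}
 \E F_{n_0+n}(R)\le\sum_vr_v\beta_v(n)+\frac{\gamma K}k+\frac{n\gamma K}{k^2}.
\end{equation}
For $n=0$, use Lemma~\ref{l:cost} (ii) and $2(r_v/n_0)^{1/2}\le\beta_0r_v+1/(\beta_0n_0)$.

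Assume \eqref{e:induct} for $n$. The set $R$ is $A$--tame because $R\preceq X$. Couple $R$ and $X$
by Proposition~\ref{p:overlap}, with weights $\theta_v(n)$ and with $\gamma/L$ in place of $\gamma$.
By \eqref{e:overlap} and \eqref{e:beta},
$$
 I(R;X)+\sum_v\beta_v(n)\P\{v\in R\setminus X\}\le\sum_vr_v\beta_v(n+1)+\frac{\gamma K}{k^2}.
$$
Lemma~\ref{l:cost} (i) and the induction hypothesis, applied to $R\setminus X\preceq X$, now give
\eqref{e:induct} for $n+1$.

Finally, take $n=k$ and $R:=\{(j,y_j):\ y_j>0\}$. Covering $R$ is the same as covering $X(y)$. We
have $r_{(j,\ell)}=q_{(j,\ell)}-q_{(j,\ell+1)}$, where $q_{(j,L+1)}:=0$. By the definition of $c_L$,
each $j$ contributes at most $c_L/k$ to $\sum_vr_v\beta_v(k)$. Adding the costs of the three steps
yields \eqref{e:goal}. $\Box$

\bigskip
\noi{\sc Proof of Proposition \ref{p:overlap}:}
We reveal points of $R$ and of $X$ at matched rates, so that the same points can be revealed in both
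sets. The gain in \eqref{e:overlap} turns out to be the number of points revealed. The main task is
to show that the rate of revealing does not decay. Set
\begin{equation}\label{e:param}
 \eta:=(\ln k)^{-1/2},\qquad\Lambda:=(\ln k)^3,\qquad J:=\lfloor\ln k\rfloor,
\end{equation}
and $W_0:=\sum_v\theta_vr_vq_v\le\Theta B^2u$.

The parameters are chosen in the following order. First comes a large constant
$S=S(A,B,\Theta,\gamma)$. Then $k$ is taken large; in particular $\eta\le1/2$. Last comes a small
time step $\Delta=1/M$, with $M$ an integer. The letter $C$ denotes constants that depend only on
$A,B,\Theta$. The terms $o(1)$ tend to zero as $k\to\infty$ and depend only on $A,B,\Theta,S$ and
$k$. The constants in $O(\Delta)$ and $O(\Delta^2)$ may depend on everything except $\Delta$ and the
history of the process. We take $\Delta$ so small that every term $O(\Delta)$ is at most $u/k$.

\step{Step 1: the coupling.}
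We define $Y_1,\ldots,Y_M\in\cV\cup\{*\}$ recursively, in two experiments. One involves $R$ and the
other involves $X$. After $s$ steps, let $m_v$ and $m'_v$ be the conditional probabilities of
$v\in R$ and of $v\in X$ given $Y_{\le s}$, in the respective experiments. Put
\begin{equation}\label{e:nu}
 \nu_v:=\theta_v(r_vq_v)^\eta(m_vm'_v)^{1-\eta}.
\end{equation}

We also need an auxiliary observation. Let $m_v^*$ be the largest value of $m_v$ up to step $s$, and
let the $\xi_v$ be standard exponential variables, independent of each other and of everything
else. For $t\ge0$, let $\cG_{s,t}$ be generated by $Y_{\le s}$, all the $\xi_v$, and the indicators
$\one\{v\in R\}$ of those $v$ with $\xi_v\le tm_v^*$. These $\sigma$--fields increase in both $s$
and $t$. Put $m_v(s,t):=\P\{v\in R\mid\cG_{s,t}\}$. Define $m'_v(s,t)$ in the same way for $X$.

At first all elements are active. At each step $s\ge0$, we permanently retire every active $v$ for
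which $\nu_v=0$ or one of the following holds:
\begin{itemize}
\item[(a)] $v$ has just been observed, that is, $Y_s=v$;
\item[(b)] $\nu_v>S\min\{m_v,m'_v\}^2$;
\item[(c)] for some integer $0\le i\le J$, one of $\E[m_v(s,\Lambda^i)^2\mid Y_{\le s}]$ and
$\E[m'_v(s,\Lambda^i)^2\mid Y_{\le s}]$ exceeds $\Lambda^{i+1}\nu_v$.
\end{itemize}
These rules depend only on $Y_{\le s}$. Let $\cA$ be the set of elements that remain active, and let
$\Omega_s:=\sum_{v\in\cA}\nu_v$. For $v\in\cA$, the two experiments use
$$
 \P\{Y_{s+1}=v\mid R,Y_{\le s}\}=\frac{\Delta\nu_v}{m_v}\one\{v\in R\},\qquad
 \P\{Y_{s+1}=v\mid X,Y_{\le s}\}=\frac{\Delta\nu_v}{m'_v}\one\{v\in X\}.
$$
With the remaining probability, $Y_{s+1}=*$. By (b), both $\nu_v/m_v$ and $\nu_v/m'_v$ are at most
$S$, so this is well defined for small $\Delta$.

In both experiments $\P\{Y_{s+1}=v\mid Y_{\le s}\}=\Delta\nu_v$. Hence $Y=(Y_1,\ldots,Y_M)$ has the
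same law in both. Given $Y$, draw $R,R'$ from the posterior law of $R$, and $X,X'$ from that of $X$,
all independently. The pair $(R,X)$ is our coupling. Write
$\int(\cdot):=\Delta\sum_{s<M}\E(\cdot)$, and let
$$
 W:=\int\Omega_s,\qquad V:=\E|R\cap R'|+\E|X\cap X'|.
$$
Thus $W$ is the expected number of observed elements. The $m_v$ and $m'_v$ are martingales in $s$,
and $V$ is the value of $\sum_v\E(m_v^2+m_v'^2)$ at step $M$.

\step{Step 2: the information cost.}
Let $P$ denote probability mass functions. For any sub--probability kernel $Q$, conditional
independence and the non--negativity of relative entropy give
$$
 I(R;X)=\E\ln\frac{P(Y|R)P(Y|X)}{P(Y)P(Y|R,X)}
 \le\E\ln\frac{P(Y|R)P(Y|X)}{P(Y)}-\E\ln Q(Y|R,X).
$$
Expand the first term on the right over the steps. An observation of $v$ contributes
$\ln(\Delta\nu_v/(m_vm'_v))$. The outcome $*$ contributes $-\Delta\E\Omega_s+O(\Delta^2)$ to each of
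$\E\ln P(Y|R)$, $\E\ln P(Y|X)$ and $\E\ln P(Y)$.

Every observed element lies in $R\cap X$ and, by (a), is observed only once. We may therefore take
$$
 Q(Y|R,X):=\prod_{v\in R\cap X}(1+\theta_v)^{-1}\prod_{v\ {\rm observed}}\theta_v\Delta
$$
on sequences with these two properties. Its total mass is at most one, since each $v\in R\cap X$ is
either unobserved or observed at one of $M=1/\Delta$ steps. We obtain
\begin{equation}\label{e:info}
 I(R;X)\le\sum_v\ln(1+\theta_v)\P\{v\in R\cap X\}-W
 +\int\sum_{v\in\cA}\nu_v\ln\frac{\nu_v}{\theta_vm_vm'_v}+O(\Delta).
\end{equation}
With $y:=m_vm'_v/(r_vq_v)$, Relation \eqref{e:nu} gives
\begin{equation}\label{e:log}
 \nu_v\ln\frac{\nu_v}{\theta_vm_vm'_v}=\eta\,\theta_vr_vq_v\,y^{1-\eta}\ln(1/y)
 \le\eta\,\theta_vr_vq_v .
\end{equation}
So the left--hand side of \eqref{e:overlap} is at least $W-\eta W_0-O(\Delta)$. It remains to prove
\begin{equation}\label{e:W}
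 W\ge W_0-CS^{-1/4}u-o(1)u .
\end{equation}
We may assume from now on that $W\le W_0$.

\step{Step 3: two consequences of tameness.}
The derivation of \eqref{e:info} applies equally to the pair $(R,R')$, with $m'_v$ replaced by $m_v$
and with $1/(2A)$ in place of $\theta_v$ in the kernel $Q$. It gives
$$
 I(R;R')\le\frac1{2A}\E|R\cap R'|+\int\sum_{v\in\cA}\nu_v\ln\frac{2A\nu_v}{m_v^2}+O(\Delta).
$$
Insert this in \eqref{e:tame}, and add the corresponding inequality for $X$. By \eqref{e:log},
\begin{align}
 V&\le4A\Big(\int\sum_{v\in\cA}\nu_v\ln\frac{2A\nu_v}{m_vm'_v}+u\Big)+O(\Delta)\nonumber\\
 &\le4A\big(W\ln(2A\Theta)+\eta W_0+u\big)+O(\Delta)\le Cu .\label{e:V}
\end{align}
Note that this constant does not depend on $S$.

Next we bound the information in $\cG_{M,t}$. We use $1+\ln(1/m)\le\ln k+1/(km)$. Expanding as in
Step 2 and using $\nu_v/m_v\le Sm_v$, we get
$$
 I(R;Y)=\int\sum_{v\in\cA}\nu_v\ln(1/m_v)+O(\Delta)\le W\ln k+SBu+O(\Delta).
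$$
The auxiliary observation adds at most $t\sum_v\E[m_v^*h(m_v)]$, evaluated at step $M$. Here
$h(m_v)\le m_v\ln k+1/k$, and $\sum_v\E(m_v^*)^2\le4V$ by Doob's inequality. Thus
$I(R;\cG_{M,t})\le CStu\ln k$ for $t\ge1$. Apply \eqref{e:tame} to two copies of $R$ that are
independent given $\cG_{M,t}$. This gives
\begin{equation}\label{e:aux}
 \sum_v\E\,m_v(M,t)^2\le CStu\ln k,\qquad t\ge1 .
\end{equation}
The same bound holds for $X$.

\step{Step 4: retirement loses little.}
We bound the expected sum of the values $\nu_v$ at the moments of retirement.

Under rule (a), $m_v=m'_v=1$ and $\nu_v\le\Theta(B/k)^{2\eta}=o(1)$. The loss is at most $o(1)W$.

Under rule (b), let $z:=\max\{m_v,m'_v,B/k\}$ and $y:=\min\{m_v,m'_v\}/z\le1$. By \eqref{e:nu},
$\nu_v\le\Theta y^{1/2}z^2$. Rule (b) then forces $Sy^2<\Theta$, and so
$\nu_v\le\Theta(\Theta/S)^{1/4}z^2$. By optional stopping and \eqref{e:V}, the loss is at most
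$CS^{-1/4}(V+B^2u)\le CS^{-1/4}u$.

Suppose that rule (c) applies at step $s$, for $R$ and the index $i$. By Jensen's inequality,
$$
 \nu_v\le\Lambda^{-i-1}\E[m_v(M,\Lambda^i)^2\mid Y_{\le s}].
$$
Sum over the retirement step and over $v$, and use \eqref{e:aux}. Summing also over $i$ and over the
two sets, we find that the loss is at most $CS(J+1)u\ln k/\Lambda=o(1)u$.

\step{Step 5: the drift is almost non--negative.}
Fix a step $s$ and condition on $Y_{\le s}$. For $v,w\in\cA$, put
$$
 a_{vw}:=\frac{\P\{v,w\in R\mid Y_{\le s}\}}{m_vm_w},\qquad
 b_{vw}:=\frac{\P\{v,w\in X\mid Y_{\le s}\}}{m'_vm'_w}.
$$
For matrices indexed by $\cA$, let $\langle G,G'\rangle:=\sum_{v,w}\nu_v\nu_wG_{vw}G'_{vw}$, with
norm $\|\cdot\|$. Functions of matrices are taken entrywise, and $1$ is the matrix of ones.

If $Y_{s+1}=w$, then $m_v$ is multiplied by $a_{vw}$. If $Y_{s+1}=*$, it is multiplied by
$1-\Delta\sum_w\nu_w(a_{vw}-1)+O(\Delta^2)$. The error is uniform because
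$\nu_wa_{vw}\le\nu_w/m_w\le S$. The same holds for $m'_v$ and $b$. Before the next retirements, the
expected change of $\sum_{v\in\cA}\nu_v$ is therefore $\Delta\Gamma_s+O(\Delta^2)$, where
$$
 \Gamma_s:=\sum_{v,w}\nu_v\nu_w\big[(a_{vw}b_{vw})^{1-\eta}-1-(1-\eta)(a_{vw}+b_{vw}-2)\big].
$$
For $y\ge0$, concavity of $y^{1-\eta}$ and convexity of $y^{-\eta}$ give
\begin{equation}\label{e:power}
 0\le(1-\eta)(y-1)-(y^{1-\eta}-1)\le\eta(y-1)^2 .
\end{equation}
It follows that
$$
 \Gamma_s\ge\langle a^{1-\eta}-1,\ b^{1-\eta}-1\rangle-\eta\|a-1\|^2-\eta\|b-1\|^2 .
$$

Let $d(G)$ be the distance from $G$ to the cone of positive semidefinite (PSD) matrices. Two PSD
matrices have a non--negative inner product. Projecting onto the cone, we therefore get
$\langle G,G'\rangle\ge-d(G)\|G'\|-\|G\|d(G')$. No active element meets rule (b) or (c), so
Lemma~\ref{l:psd} below applies to both posterior laws. Since $|y^{1-\eta}-1|\le|y-1|$, it yields
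\begin{equation}\label{e:drift}
 \Gamma_s\ge-o(1)\big(\|a-1\|^2+\|b-1\|^2+\Omega_s\big).
\end{equation}

The conditional variance of the next increment of $m_v$ is at least
$\Delta m_v^2\sum_w\nu_w(a_{vw}-1)^2$, and $\nu_v\le Sm_v^2$. The same holds for $m'_v$. By the
orthogonality of martingale increments,
$$
 \int\big(\|a-1\|^2+\|b-1\|^2\big)\le SV\le CSu .
$$
By \eqref{e:drift}, the total expected negative drift is thus $o(1)u$. Before any retirement,
$\sum_v\nu_v=W_0$. Together with Step 4, this shows that
$\E\Omega_s\ge W_0-CS^{-1/4}u-o(1)u$ for every $s<M$. Averaging over $s$ proves \eqref{e:W}. We
finish by choosing $S$ large and then $k$ large. $\Box$

\subsection*{Proofs for Section \ref{s:lower}}

\noi{\sc Proof of Theorem \ref{t:lower}:}
Raising the signal and the coefficients to the power $\alpha$ reduces the problem to the
$\ell_1$--norm, with threshold $p:=\epsilon^\alpha$. Fix $\gamma\in(0,1/2)$ and let
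$\rho:=1+\gamma$. With $n_0:=\lceil\gamma k\rceil$, let $k$ be the largest integer such that
$p(k+3n_0+1)<\rho^{-2}$. Then $pk\to\rho^{-2}(1+3\gamma)^{-1}$ as $p\to0$.

\step{Step 1: two signals.}
Let $i_0,i_1,\ldots,i_{k+n_0}$ and $i'_1,i'_2,\ldots$ be independent uniform indices, independent
of the matrix. Let $e_i$ be the $i$--th unit signal, and define
$$
 g':=\bigvee_{n\ge1}\min\{1,(n_0/n)^2\}\,e_{i'_n},\qquad
 g:=g'\vee e_{i_1}\vee\cdots\vee e_{i_{k+n_0}} .
$$
Then $\|g\|_{\ell_1}\le k+3n_0$. Both signals $g\vee\rho^{-1}e_{i_0}$ and $g\vee\rho^{-2}e_{i_0}$
therefore satisfy the hypothesis of \eqref{e:query} at $i_0$.

Call $i_0$ {\it hidden} if $E_j(g)\ge Z_j(i_0)/\rho$ for all $j$. In that case the two signals have
the same sketch. If moreover $g(i_0)\le\rho^{-2}$, they differ at $i_0$, and the decoder is wrong on
at least one of them. At most $k+3n_0\le1/p$ entries of $g$ exceed $\rho^{-2}$. Consequently,
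\begin{equation}\label{e:hidden}
 \P\{i_0\mbox{ is hidden}\}\le2\delta+1/(pN).
\end{equation}
We now bound this probability from below for each fixed matrix. Zero rows can be discarded.

\step{Step 2: few levels matter.}
Let $x_j(i):=\lfloor\log_\rho Z_j(i)\rfloor$, with value $-\infty$ if $Z_j(i)=0$. Fix a row $j$. For
integers $\ell$, put $G(\ell):=\P\{x_j(i_0)\ge\ell\}$, and let
$$
 b_j:=\max_{\ell:\,G(\ell)>0}\big(\ell+2\log_\rho\min\{1,n_0G(\ell)\}\big).
$$
The maximum is attained at some $\ell^*\ge b_j$. We claim that
\begin{equation}\label{e:tail}
 n_0\,\P\{x_j(i_0)=\ell,\ E_j(g')<\rho^\ell\}\le2\rho^{-|\ell-b_j|/2}.
\end{equation}
For $\ell>b_j$, the definition of $b_j$ gives $n_0G(\ell)\le\rho^{-(\ell-b_j)/2}$, which suffices.

Let $\ell\le b_j$, and put $z:=\rho^{(b_j-\ell)/2}$. The first $n_0$ terms of $g'$ have weight one,
so $\P\{E_j(g')<\rho^\ell\}\le e^{-n_0G(\ell)}$. Also, at least $n_0\rho^{(\ell^*-\ell)/2}/2$ terms
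of $g'$ have weight at least $\rho^{\ell-\ell^*}$. Each of their indices has level at least $\ell^*$
with probability $G(\ell^*)\ge\rho^{(b_j-\ell^*)/2}/n_0$. Hence
$\P\{E_j(g')<\rho^\ell\}\le e^{-z/2}$ as well. Using the geometric mean of these two bounds, the
left--hand side of \eqref{e:tail} is at most
$$
 n_0G(\ell)e^{-n_0G(\ell)/2}\,e^{-z/4}\le\frac2e\cdot\frac4{ez}\le\frac2z .
$$
This proves the claim.

\step{Step 3: covering.}
Let $\cV$ be the set of pairs $(j,\ell)$ such that $\ell$ is a finite level occurring in row $j$.
Define $F_n$ by the random sets $\{(j,\ell)\in\cV:\ \ell\le x_j(i)\}$, with $i$ uniform. For an
integer $D\ge1$, let
\begin{align*}
 R_{\rm in}&:=\{(j,\ell)\in\cV:\ \ell=x_j(i_0),\ |\ell-b_j|\le D\},\\
 R_{\rm out}&:=\{(j,\ell)\in\cV:\ \ell=x_j(i_0),\ |\ell-b_j|>D,\ E_j(g')<\rho^\ell\}.
\end{align*}
By Lemma~\ref{l:cost} (ii) and \eqref{e:tail},
$$
 \E F_{n_0}(R_{\rm out})\le\frac{4\sqrt2\,K}{\gamma k}\sum_{n\ge D}\rho^{-n/4}\le\gamma K/k,
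$$
for a choice of $D$ that depends only on $\gamma$.

In each row, number the levels with $|\ell-b_j|\le D$ in increasing order, starting from $1$, and
send all other levels to $0$. Theorem~\ref{t:cover} with $L=2D+1$ then gives
$\E F_k(R_{\rm in})\le(\pi^2/6+\gamma)K/k$, once $k$ is large in terms of $\gamma$.

If $i_1,\ldots,i_k$ cover $R_{\rm in}$ and the next $n_0$ indices cover $R_{\rm out}$, then
$E_j(g)\ge\rho^{x_j(i_0)}\ge Z_j(i_0)/\rho$ for all $j$, and $i_0$ is hidden. Conditioning on $i_0$
and $g'$ and using Jensen's inequality, we get
$$
 \P\{i_0\mbox{ is hidden}\}\ge\E\exp\{-F_k(R_{\rm in})-F_{n_0}(R_{\rm out})\}
 \ge\exp\{-(\pi^2/6+2\gamma)K/k\}.
$$
Average over the matrix and compare with \eqref{e:hidden}. Since $\gamma$ is arbitrary, the theorem
follows. $\Box$

\subsection*{An auxiliary lemma}

The normalized covariance matrix $a-1$ is PSD, but entrywise fractional powers do not in general
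preserve this property. The lemma shows that they nearly do so when partial observations cannot
predict the random set too well.

\begin{lemma}\label{l:psd}
Fix $S\ge1$, and let $\eta,\Lambda,J$ be as in \eqref{e:param}. Let $R$ be a random subset of a
finite set, with marginals $m_v$. Reveal each indicator $\one\{v\in R\}$ at an independent
exponential time of rate $m_v^*\ge m_v$. Let $m_v(t)$ be the conditional probability of $v\in R$
given what has been revealed by time $t$. Suppose that weights $\nu_v$, $v\in\cA$, satisfy
$$
 0<\nu_v\le Sm_v^2,\qquad\E\,m_v(\Lambda^i)^2\le\Lambda^{i+1}\nu_v\quad(i=0,\ldots,J).
$$
Put $\Omega:=\sum_{v\in\cA}\nu_v$ and $a_{vw}:=\P\{v,w\in R\}/(m_vm_w)$ for $v,w\in\cA$. Let
$\|G\|^2:=\sum_{v,w\in\cA}\nu_v\nu_wG_{vw}^2$, and let $d$ be the distance to the PSD cone in this
norm. Then
$$
 d(a^{1-\eta}-1)\le o(1)\big(\|a-1\|+\Omega^{1/2}\big),
$$
where $o(1)$ depends only on $S$ and $k$, and tends to zero as $k\to\infty$.
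\end{lemma}

\begin{proof}
Take $k$ so large that $\Lambda\ge\max\{S,2\}$. Put $P_{vw}(t):=\E[m_v(t)m_w(t)]/(m_vm_w)$. The
vector $(m_v(t))_v$ is a martingale, closed by the indicator vector of $R$. Hence, for $t\le t'$,
the matrices $P(t)-1$, $P(t')-P(t)$ and $a-P(t')$ are PSD. Let
$$
 d_i:=\|P(\Lambda^{i+5})-P(\Lambda^i)\|,\qquad 0\le i\le J-5.
$$
Since PSD matrices have non--negative inner products,
\begin{equation}\label{e:scales}
 \|P(t)-P(\Lambda^i)\|\le d_i\quad(\Lambda^i\le t\le\Lambda^{i+5}),\qquad
 \sum_id_i^2\le5\|a-1\|^2 .
\end{equation}
For the second bound, sum separately over each residue class of $i$ modulo $5$. By the hypotheses
and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:entries}
 0\le P_{vw}(\Lambda^i)\le\Lambda^{i+2},\qquad0\le i\le J.
\end{equation}

Consider
$$
 \Phi(t):=\sum_{v\in\cA}\frac{\nu_v}{m_v}\,\E\Big[m_v(t)\ln\frac{m_v(t)}{m_v}\Big].
$$
We have $\Phi(0)=0$, and $\Phi(t)\le\sum_v\nu_v\ln P_{vv}(t)$ by Jensen's inequality. Let $Q$ be the
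conditional probability of $\{v,w\in R\}$ at time $t$, and let $Q':=m_v(t)m_w(t)$. When $w$ is
revealed, the conditional mean increase of $m_v(t)\ln m_v(t)$ is a sum of two non--negative Bregman
terms, one for each outcome. The term for the outcome $w\in R$ is
$$
 Q\ln(Q/Q')-Q+Q'\ge\big(\sqrt Q-\sqrt{Q'}\big)^2 .
$$
Both sides vanish if $w$ has already been revealed. By Cauchy--Schwarz, the mean of the right--hand
side is at least $m_vm_w(\sqrt{a_{vw}}-\sqrt{P_{vw}(t)})^2$. Since $w$ is revealed at rate $m_w^*$,
and $m_w^*m_w\ge\nu_w/S$, we obtain
\begin{equation}\label{e:pin}
 \int_0^t\big\|\sqrt a-\sqrt{P(t')}\big\|^2dt'\le S\Phi(t)\le S\sum_{v\in\cA}\nu_v\ln P_{vv}(t).
\end{equation}

Let $0\le i\le J-5$ and $\Lambda^{i+2}\le\tau<\Lambda^{i+3}$. By \eqref{e:entries} and
\eqref{e:pin}, some $t\in[\Lambda^i,\Lambda^{i+5}]$ satisfies
$$
 \big\|\sqrt a-\sqrt{P(t)}\big\|^2\le2S\Omega\,(J+2)\,\Lambda^{-i-5}\ln\Lambda .
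$$
Write $\wedge$ for the minimum. Since $|y\wedge\tau-y'\wedge\tau|\le2\sqrt\tau\,|\sqrt y-\sqrt{y'}|$,
we get $\|a\wedge\tau-P(t)\wedge\tau\|^2\le\Omega/\Lambda$ for large $k$. By \eqref{e:entries},
$P(\Lambda^i)\wedge\tau=P(\Lambda^i)$, and so \eqref{e:scales} gives
$\|P(t)\wedge\tau-P(\Lambda^i)\|\le d_i$. As $P(\Lambda^i)-1$ is PSD,
\begin{equation}\label{e:trunc}
 d(a\wedge\tau-1)\le d_i+(\Omega/\Lambda)^{1/2}.
\end{equation}
For all other $\tau\ge1$, we use the trivial bound $d(a\wedge\tau-1)\le\|a-1\|$.

Finally, we write the power as a mixture of truncations. Let $\sigma$ be the probability measure
$\eta\tau^{-1-\eta}d\tau$ on $[1,\infty)$. The quantity
$(1-\eta)\int(y\wedge\tau-1)\,\sigma(d\tau)$ equals $y^{1-\eta}-1$ for $y\ge1$. For $0\le y<1$ it
equals $(1-\eta)(y-1)$, which differs from $y^{1-\eta}-1$ by at most $\eta|y-1|$, by
\eqref{e:power}. The function $d$ is convex and positively homogeneous, so
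$$
 d(a^{1-\eta}-1)\le\eta\|a-1\|+\int d(a\wedge\tau-1)\,\sigma(d\tau).
$$
Each interval $[\Lambda^{i+2},\Lambda^{i+3})$ has mass $\sigma_i\le\eta\ln\Lambda$. By
\eqref{e:scales} and Cauchy--Schwarz, $\sum_i\sigma_id_i\le(5\eta\ln\Lambda)^{1/2}\|a-1\|$. The mass
outside these intervals is at most $2\eta\ln\Lambda+\Lambda^{-\eta(J-2)}$. By \eqref{e:param}, both
$\eta\ln\Lambda$ and $\Lambda^{-\eta(J-2)}$ tend to zero. The lemma now follows from
\eqref{e:trunc}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{A} Aldridge, M. (2019). Individual testing is optimal for nonadaptive group testing in the
linear regime. {\it IEEE Trans. Inform. Theory} 65.

\bibitem{Bl} Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors.
{\it Comm. ACM} 13.

\bibitem{BV} Boldi, P. and Vigna, S. (2003). Compact approximation of lattice functions with
applications to large-alphabet text search. Preprint.

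\bibitem{Bu} Burns, J. (2019). On occupancy moments and Bloom filter efficiency. arXiv:1908.04810.

\bibitem{CF} Carter, L., Floyd, R., Gill, J., Markowsky, G. and Wegman, M. (1978). Exact and
approximate membership testers. {\it Proc. STOC}.

\bibitem{CE} Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing
bounds for Markov chains. {\it Proc. FOCS}.

\bibitem{CG} Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M. and Loick, P. (2021). Optimal group
testing. {\it Combin. Probab. Comput.} 30.

\bibitem{DV} D'yachkov, A. G., Vorobyev, I. V., Polyanskii, N. A. and Shchukin, V. Yu. (2015).
Almost disjunctive list-decoding codes. {\it Probl. Inf. Transm.} 51.

\bibitem{El} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic
localization scheme. {\it Geom. Funct. Anal.} 23.

\bibitem{EM} Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative
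bounds via martingale embedding. {\it Ann. Probab.} 48.

\bibitem{Er} Ertl, O. (2017). SuperMinHash -- a new minwise hashing algorithm for Jaccard similarity
estimation. arXiv:1706.05698.

\bibitem{JP} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with
applications. {\it Ann. Statist.} 11.

\bibitem{MB} McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods
for selecting values of input variables in the analysis of output from a computer code.
{\it Technometrics} 21.

\bibitem{Mo} Montanari, A. (2008). Estimating random variables from random sparse observations.
{\it European Trans. Telecommun.} 19.

\bibitem{PJ} Paligadu, V., Johnson, O. and Aldridge, M. (2023). Small error algorithms for tropical
group testing. arXiv:2309.07264.

\bibitem{RT} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality
constraints using SDP hierarchies. {\it Proc. SODA}.

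\bibitem{Sp} Spencer, J. (1971). Minimal scrambling sets of simple orders. {\it Acta Math. Acad.
Sci. Hungar.} 22.

\bibitem{ST} Stoev, S. A. and Taqqu, M. S. (2010). Max-stable sketches: estimation of
$\ell_\alpha$-norms, dominance norms and point queries for non-negative signals. arXiv:1005.4344.

\bibitem{WG} Wang, H.-P., Gabrys, R. and Vardy, A. (2022). Tropical group testing. arXiv:2201.05440.

\end{thebibliography}

\end{document}
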